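\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}

\title{Lotka--Volterra dynamics in logarithmic time and the strong-coupling limit of inhibitory spiking subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
Simulations suggest that subnetworks of leaky integrate-and-fire neurons behave like species in a generalized Lotka--Volterra (GLV) system. We determine in which sense this is true for any number of randomly connected subnetworks, in the limit of small synapses and strong total coupling. Suppose that all subnetworks inhibit themselves and each other without delay. We prove that, uniformly in time, their spike counts approximately solve a linear system reflected at the firing threshold. The same system governs the GLV equations in logarithmic time: network time $t$ corresponds to GLV time $s_0e^{t/\tau}$, where $\tau$ is the membrane time constant and $s_0$ is large. If vanishing perturbations are allowed, the two models have exactly the same limit trajectories. If the reflected system has a unique solution, the unperturbed models both converge to it. As a result, an attracting heteroclinic cycle of single-subnetwork states, whose turns lengthen by a factor $\lambda$, becomes a rhythm of period $\tau\log\lambda$ under the usual transition-matrix conditions. We also derive the May--Leonard bifurcation diagram for the spiking network, and find networks that settle at rates which are unstable for the GLV equations. With excitation or vanishing delays, the equivalence holds between bounded GLV solutions and network trajectories without bursts.

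\section*{Introduction}
Many parts of the brain can be viewed as a few large groups of neurons that exchange spikes. One would like to predict, from the couplings between the groups, which of them will be active, which will be silenced, and when they will take turns. Rate equations \cite{WC} make such predictions, but they are usually postulated. The mean-field theory of integrate-and-fire neurons leads to infinite-dimensional equations \cite{Brunel,DIRT}, and the best-known exact reduction relies on the special structure of quadratic neurons \cite{MPR}.

Generalized Lotka--Volterra (GLV) equations are an attractive candidate. They have been obtained from rate models and multiplicative point processes \cite{FT,CR}, and their heteroclinic cycles are a standard model of sequential activity \cite{Rab}. Lagzi, Atay and Rotter \cite{LAR} compared them with noise-free networks of leaky integrate-and-fire (LIF) neurons. They found closely matching bifurcation diagrams, both for two excitatory subnetworks coupled to an inhibitory one (EEI) and for three inhibitory subnetworks (III). They left open whether the match extends to any number of subnetworks, what the time scale is, and how the coefficients scale with network size. They also met a discrepancy. Near a heteroclinic cycle the GLV oscillation slows down forever \cite{ML}, but the period of the network saturates. They proposed finite-size fluctuations as the cause.

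Several lines of earlier work bear on these questions. Balanced-network theory predicts stationary rates at strong coupling \cite{vVS}, also when some populations are silenced \cite{BZR}, and rigorous balanced limits exist for stochastic neuron models \cite{MV}. Fluid limits have been used for finitely many inhibitory neurons without leak \cite{Pra}. Spikes have been interpreted as reflections at constraints in networks built for optimization \cite{CCL,MKM}. On the ecological side, time averages near heteroclinic cycles follow piecewise linear dynamics \cite{Gau,HSV}. Arnoulx de Pirey and Bunin \cite{AB1,AB2} study log-abundances divided by time, on a logarithmic clock, and identify reflecting boundaries for rescaled log-abundances. Our rescaling of the GLV equations is taken from this literature.

In this paper we show that the LIF network, in ordinary time, has the same limit as the rescaled GLV equations. The distance of a subnetwork from threshold corresponds to the exponential rate at which a species is dying out, and the membrane leak supplies the logarithmic clock. We work with the finite network on a fixed random graph, and assume no transfer function, Poisson firing or independence of neurons. The limit is one of small synapses and strong total coupling. For inhibition without delay, no assumption on the activity is needed. For other networks we must assume that there are no bursts.

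\section*{Materials and methods}
We measure time in units of $\tau$, and voltage in units of the distance from reset to the threshold $\theta$. There are $n$ subnetworks $P_1,\dots,P_n$, with $N\le |P_i|\le\kappa N$. Neuron $k\in P_i$ starts below $\theta$ and obeys
\begin{equation}\label{lif}
\dot v_k=-v_k+\theta+\Lambda r_i-J\sum_{j=1}^n w_{ij}\sum_{l\in P_j}A_{kl}\,\dot S_l(t-d)-\Lambda(\dot\xi_k+\xi_k).
\end{equation}
When $v_k\ge\theta$, it fires and is reset to $\theta-1$. Here $S_l(t)$ counts the spikes of neuron $l$ in $(0,t]$, $A$ is the adjacency matrix, $d\ge0$ is the delay, and $\Lambda r_i>0$ is the excess of the drive over threshold. The perturbations $\xi_k$ are arbitrary continuous functions with $\xi_k(0)=0$ and $|\xi_k|\le\delta$. The neuron model of \cite{LAR} is the case $\delta=0$. We call the network \emph{inhibitory} if all $w_{ij}>0$ and $d=0$.

Simultaneous events are processed one at a time. A neuron lifted to or above $\theta$ by a pulse fires at once. Pending pulses are delivered before a neuron that has drifted to $\theta$ may fire. Otherwise the order is arbitrary. A trajectory has finitely many spikes in bounded time, which is automatic in inhibitory networks.

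\subsection*{Network structure}
The $A_{kl}$ are independent Bernoulli variables with mean $p\,p_{ij}$ for $k\in P_i$, $l\in P_j$. The data $n$, $\kappa$, $r_i>0$, $w_{ij}\in\R$ and $p_{ij}\in(0,1]$ are fixed. The parameters $N$, $p\le1$, $J>0$, $\Lambda\ge1$, $d$ and $\delta$ vary. Put
\[
W_{ij}=p_{ij}w_{ij},\qquad \bar w=\max|w_{ij}|,\qquad \gamma=JpN,\qquad m=\frac1{Jp}=\frac N\gamma .
\]
Thus $\gamma$ is the total coupling. Throughout, $\ep$ is a sufficiently small number with
\begin{equation}\label{eps}
(J\log\gamma)^{1/4}+\gamma^{-1/2}+d+\delta\le\ep .
\end{equation}
The limit $\ep\to0$ includes dense networks with fixed drive and $1/N\ll J\ll1/\log N$. It also includes the balanced scaling $J=K^{-1/2}$, $\Lambda=K^{1/2}$, $K=pN\to\infty$, however sparse the graph. Constants $c,C$ do not depend on the varying parameters.

Bold letters denote vectors indexed by neurons. We write $|\cdot|$ for the $\ell^1$ norm, and set
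\[
\|\ba\|=\max\bigl(|\ba|,\ m\max_k|\ba_k|\bigr).
\]
Let $G_{kl}=w_{ij}A_{kl}/p$, so that $\E G_{kl}=W_{ij}$, and let $G^\pm$ be its entrywise positive and negative parts. We call the graph \emph{mixing} if, for $H=G$ and $H=G^-$,
\begin{equation}\label{mix}
|\bb^{T}(H-\E H)\ba|\le20\,\bar w\sqrt{J\log\gamma}\;\|\ba\|\,\|\bb\|\qquad\text{for all }\ba,\bb .
\end{equation}
The right side is at most $C\ep^2\|\ba\|\|\bb\|$. Because \eqref{mix} holds for all vectors, it applies to spike patterns that depend on the graph.

\begin{lemma}\label{lem:mix}
The graph is mixing with probability at least $1-1/\gamma$.
\end{lemma}
\begin{proof}
Let $\hat m=\lceil m\rceil$, so $\hat m\le2m\le N$. If $\|\ba\|\le1$, then $\ba/2$ is a convex combination of vectors with exactly $\hat m$ nonzero entries, each equal to $\pm1/\hat m$. There are at most $(2e\kappa n\gamma)^{2\hat m}\le\gamma^{4\hat m}$ pairs of such vectors. For one pair, $p\hat m^2\,\bb^T(H-\E H)\ba$ is a sum of $\hat m^2$ independent centered variables, each bounded by $\bar w$ and of variance at most $\bar w^2p$. Take $\eta^2=21J\log\gamma\le1$. Since $p\hat m\ge1/J$, Bernstein's inequality gives
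\[
\Pr\bigl(|\bb^T(H-\E H)\ba|>\eta\bar w\bigr)\le2e^{-\eta^2p\hat m^2/3}\le2\gamma^{-7\hat m}.
\]
A union bound and bilinearity finish the proof, as $4\sqrt{21}<20$.
\end{proof}

The scaled distances from threshold, spike counts and filtered spike trains are
\[
u_k=\frac{\theta-v_k}{\Lambda},\qquad \bY_k=\frac{S_k}{m\Lambda},\qquad \by(t)=\int_{(0,t]}e^{-(t-t')}\,d\bY(t').
\]
Their population versions are $Y_i=\sum_{k\in P_i}\bY_k$ and $y_i=\sum_{k\in P_i}\by_k$. A scaled rate $\dot Y_i=\rho_i$ means that $P_i$ emits $\Lambda\rho_i/(Jp)$ spikes per membrane time constant. A reset lowers $v_k$ by an amount between $1$ and $2$. Integrating \eqref{lif} therefore gives
\begin{equation}\label{u}
0\le u_k(t)=e^{-t}u_k(0)-(1-e^{-t})r_i+(G\by(t-d))_k+g_k(t)+\xi_k(t),
\end{equation}
where the reset term satisfies $m\by_k\le g_k\le2m\by_k$.

A trajectory \emph{starts at} $z^0\in\R_+^n$ if, for each $i$, all $k\in P_i$ have $u_k(0)\ge z_i^0-\ep$ and at least $N/\sqrt\gamma$ of them have $u_k(0)\le z_i^0+\ep$. So $z^0$ records the upper edges of the initial voltage distributions, which may be broad. A trajectory is \emph{burst-free with constant $L$} if no neuron fires more than $L\Lambda$ times in a unit interval and
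\begin{equation}\label{burst}
|Y(t+h)-Y(t)|\le L(h+\ep)\qquad\text{for all $t$ and }0\le h\le1 .
\end{equation}

\subsection*{Reflection at threshold}
Let $f(x)=r-Wx$. In place of a transfer function we will obtain the system
\begin{equation}\label{R}
\dot z=-z-f(\rho),\qquad z\ge0,\quad\rho\ge0,\quad z_i\rho_i=0\quad(1\le i\le n).
\end{equation}
A solution consists of a locally Lipschitz function $z$ and a bounded measurable function $\rho$ that satisfy \eqref{R} almost everywhere. This is a Skorokhod problem with oblique reflection, and its solutions need not be unique \cite{BE}. They are unique if, for example, $W$ is symmetric and positive definite. In that case $(z-z')^TW^{-1}(z-z')$ is nonincreasing for any two solutions, because $(z-z')\cdot(\rho-\rho')\le0$.

Given $z^0$ and a nondecreasing right-continuous function $Y$, define
\begin{equation}\label{z}
z(t)=e^{-t}z^0-(1-e^{-t})r+W\int_{(0,t]}e^{-(t-t')}\,dY(t').
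\end{equation}
In the spirit of \cite{Wil}, we call $(z,Y)$ an \emph{$(L,\ep)$-solution} on a time interval if, within that interval, it satisfies \eqref{burst} and
\begin{equation}\label{approx}
z_i(t)\ge-L\ep,\qquad \int_{(t,t+h]}z_i^+\,dY_i\le L\ep\qquad(0\le h\le1).
\end{equation}
An \emph{equilibrium} is a vector $x\ge0$ with $x_if_i(x)=0$ for all $i$.

\begin{lemma}\label{lem:R}
(a) For every solution of \eqref{R}, $\rho(t)$ is an equilibrium for almost every $t$.

(b) Consider a sequence of $(L,\ep)$-solutions with $L$ fixed, $\ep\to0$ and bounded initial values. A subsequence converges locally uniformly to a pair $(z,Y)$ such that $(z,\dot Y)$ solves \eqref{R}.
\end{lemma}
\begin{proof}
(a) Almost everywhere on $\{z_i=0\}$ we have $\dot z_i=0$, hence $f_i(\rho)=0$. Elsewhere $\rho_i=0$.

(b) By \eqref{burst} and the Arzel\`a--Ascoli argument, a subsequence of the $Y$ converges locally uniformly to a Lipschitz function. Then $z$ converges too, and the limit is nonnegative and satisfies the differential equation. On a compact interval where the limit of $z_i$ is positive, \eqref{approx} forces the increment of $Y_i$ to tend to zero.
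\end{proof}

Let $\mathcal A$ be a compact subset of a relatively open set $U\subset\R_+^n$. We say that $\mathcal A$ \emph{attracts} $U$ if $\operatorname{dist}(z(t),\mathcal A)\to0$ uniformly over all solutions of \eqref{R} that start in any given compact subset of $U$.

\begin{lemma}\label{lem:attr}
Suppose that $\mathcal A$ attracts $U$. Fix a compact $\mathcal K\subset U$ and $L,T,\alpha>0$. There are $T_0,\ep_0>0$ with the following property. If an $(L,\ep)$-solution on $[0,\infty)$ starts within $nL\ep$ of $\mathcal K$ and $\ep\le\ep_0$, then for every $t\ge T_0$ there is a solution of \eqref{R} starting in $\mathcal A$ whose rate $\rho$ satisfies
\begin{equation}\label{window}
\sup_{0\le h\le T}\Bigl|Y(t+h)-Y(t)-\int_0^h\rho\Bigr|\le\alpha .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:R}(b), it suffices to show that $\operatorname{dist}(z(t),\mathcal A)\le\beta$ for all $t\ge T_0$, for a given small $\beta$. Enlarge $\mathcal K$ to contain the closed $\beta$-neighborhood of $\mathcal A$ in $\R_+^n$. Choose $T_0$ so that all solutions from $\mathcal K$ stay within $\beta/2$ of $\mathcal A$ after time $T_0$. By Lemma~\ref{lem:R}(b), for small $\ep$ the approximate solution is within $\beta$ of $\mathcal A$ on $[T_0,2T_0]$. Thus $z(T_0)^+\in\mathcal K$ and $|z(T_0)-z(T_0)^+|\le nL\ep$. The argument can be repeated from time $T_0$, then from $2T_0$, and so on.
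\end{proof}

\subsection*{Lotka--Volterra equations}
The GLV system with the same drives and couplings is
\begin{equation}\label{glv}
\frac{dx_i}{ds}=x_if_i(x).
\end{equation}
We call a positive continuous function $x(s)$, $s\ge s_0\ge1/\ep$, an \emph{$\ep$-perturbed GLV solution starting at $z^0$} if
\[
\Bigl|\log x(s)-\log x(s_0)-\int_{s_0}^sf(x)\Bigr|\le\ep s,\qquad \Bigl|z^0+\frac{\log x(s_0)}{s_0}\Bigr|\le\ep .
\]
Logarithms are taken componentwise. The exact solution with $x_i(s_0)=e^{-s_0z_i^0}$ is an example. If all $W_{ij}>0$, it satisfies $x_i\le\max(1,r_i/W_{ii})$. The count in logarithmic time is
\[
Y^x(t)=\int_0^tx(s_0e^{t'})\,dt' .
\]

\begin{lemma}\label{lem:glv}
If such a function satisfies $|x|\le L$, then $Y^x$ and \eqref{z} define a $(C,\ep)$-solution, with $C$ depending only on $L$.
\end{lemma}
\begin{proof}
With $s=s_0e^t$, equation \eqref{z} becomes
\begin{equation}\label{logz}
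z(t)=\frac{s_0}{s}z^0-\frac1s\int_{s_0}^sf(x).
\end{equation}
This is within $2\ep$ of $-s^{-1}\log x(s)$. Hence $z_i\ge-C\ep$. Since $x_i\log(1/x_i)\le1$, we also have $z_i^+x_i\le C\ep$.
\end{proof}

In particular, when all $W_{ij}>0$, system \eqref{R} has a global solution from every $z^0$.

\section*{Results}
We first treat any number of subnetworks. We then turn to the EEI and III scenarios, and finally to the role of network size.

\subsection*{Equivalence in logarithmic time}

\begin{theorem}\label{thm:net}
Let the graph be mixing.

(a) Every trajectory of an inhibitory network is burst-free, with a constant that depends only on the fixed data.

(b) For arbitrary signs of the $w_{ij}$, consider a trajectory that is burst-free with constant $L$ and starts at $z^0$. Its counts $Y$, together with \eqref{z}, form a $(C,\ep)$-solution on its whole time interval. The constant $C$ depends only on the fixed data, $L$ and a bound for $|z^0|$. For an arbitrary initial state the same holds with $z^0=0$, from time $t_*=\log^+(\max_ku_k(0)/\ep)$ on.
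\end{theorem}

\begin{proof}
Suppose that neuron $k$ fires during $(t,t+h]$, where $h\le1$. Let $\ba$ count, in the units of $\bY$, the spikes whose pulses arrive after time $t$ and before this spike. Let $a'_k$ count in the same units the earlier spikes of $k$ after time $t$. Integrate \eqref{lif} from $t$ up to the spike, where $u_k\le0$. This gives
\begin{equation}\label{key}
u_k(t)+(G^+\ba)_k+ma'_k\le C(h+\ep)+e\,(G^-\ba)_k .
\end{equation}

(a) Here $G^-=0$, and all terms on the left are nonnegative. So $ma_k'\le C$. One further spike adds $1/\Lambda\le1$ to this quantity, which proves the bound for single neurons.

Now list all spikes in $(t,t+h]$ in order, dropping the last one if their number is odd. Let $\ba$ count the first half and $\bb$ the second, and put $\mu=|\ba|=|\bb|$. The single-neuron bound gives $\|\ba\|,\|\bb\|\le\mu+C$. Every neuron in the support of $\bb$ fires after receiving all of $\ba$, so \eqref{key} gives $(G\ba)_k\le C(h+\ep)$ for it. By \eqref{mix},
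\[
\mu^2\min_{i,j}W_{ij}-C\ep^2(\mu+1)^2\le\bb^TG\ba\le C(h+\ep)\mu .
\]
Hence $\mu\le C(h+\ep)$. The dropped spike has mass $1/(m\Lambda)\le J\le\ep$, and \eqref{burst} follows.

(b) The absence of bursts gives $\|\by(t)\|\le C$, $|z(t)|\le C$ and $|y(t)-y(t-d)|\le C\ep$. Subtracting \eqref{z} from \eqref{u}, we obtain for $k\in P_i$
\begin{equation}\label{diff}
u_k(t)=z_i(t)+e^{-t}(u_k(0)-z_i^0)+\bigl((G-\E G)\by(t-d)\bigr)_k+g_k(t)+O(\ep).
\end{equation}
Let $Q\subset P_i$ be the set on which the second term is at most $\ep$. Then $|Q|\ge N/\sqrt\gamma=m\sqrt\gamma$, so the vector $\mathbf 1_Q/|Q|$ has norm $1$. Average \eqref{diff} over $Q$. The third term contributes $O(\ep^2)$ by \eqref{mix}, and the reset term at most $2my_i/|Q|\le C\ep$. Since $u_k\ge0$, we get $z_i(t)\ge-C\ep$.

For the second bound in \eqref{approx}, let $\bb$ be the restriction of $\bY(t+\ep)-\bY(t)$ to $P_i$, and let $\ba=\bY(t+\ep-d)-\bY(t-d)$. Then $|\ba|,|\bb|\le C\ep$ and $\|\ba\|,\|\bb\|\le C$. By \eqref{key} and \eqref{mix},
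\[
\sum_k\bb_ku_k(t)\le C\ep|\bb|+e\,\bb^TG^-\ba\le C\ep^2 .
\]
In \eqref{diff}, the second term is at least $-\ep$ and $g_k\ge0$. Using \eqref{mix} again,
\[
\sum_k\bb_ku_k(t)\ge z_i(t)|\bb|-C\ep^2 .
\]
So $z_i^+(t)|\bb|\le C\ep^2$. As $z_i$ changes by $O(\ep)$ on $(t,t+\ep]$, the integral of $z_i^+\,dY_i$ over this interval is $O(\ep^2)$. Summing over at most $\lceil1/\ep\rceil$ intervals proves \eqref{approx}.

For an arbitrary initial state and $z^0=0$, the second term of \eqref{diff} lies in $[0,\ep]$ once $t\ge t_*$. The same proof then applies.
\end{proof}

\begin{theorem}[Equivalence]\label{thm:eq}
Fix $T>0$ and $z^0\in\R_+^n$. For a function $Y:[0,T]\to\R^n$ the following are equivalent.
\begin{enumerate}
\item[(i)] $Y$ is a uniform limit, as $\ep\to0$, of counts of trajectories of \eqref{lif} on mixing graphs that start at $z^0$ and are burst-free with a common constant.
\item[(ii)] $Y$ is a uniform limit, as $\ep\to0$, of counts $Y^x$ of uniformly bounded $\ep$-perturbed GLV solutions starting at $z^0$.
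\item[(iii)] $Y(t)=\int_0^t\rho$ for a solution of \eqref{R} with $z(0)=z^0$.
\end{enumerate}
Every sequence of the kind described in (i) or (ii) has a uniformly convergent subsequence.

In particular, suppose that the networks are inhibitory, have mixing graphs and start at $z^0$, and that the solution of \eqref{R} from $z^0$ is unique on $[0,T]$. Let $x$ solve \eqref{glv} with $x_i(s_0)=e^{-s_0z_i^0}$. Then, as $\ep\to0$ and $s_0\to\infty$,
\begin{equation}\label{main}
\max_i\ \sup_{t\le T}\ \Bigl|\frac{Jp}{\Lambda}\sum_{k\in P_i}S_k(t)-\int_0^tx_i(s_0e^{t'})\,dt'\Bigr|\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:net} and Lemmas~\ref{lem:R} and~\ref{lem:glv} give the convergent subsequences, the implications from (i) and (ii) to (iii), and \eqref{main}. For the converse implications, let $(z,\rho)$ be a solution with $|\rho|\le L$.

\emph{(iii) implies (ii).} Extend $\rho$ by zero, and let $\rho^\ep$ be its convolution with a smooth probability density on $[-\ep,\ep]$. With $s_0=\ep^{-2}$ and $s=s_0e^t$, put
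\[
x_i(s)=\rho_i^\ep(t)+e^{-s(z_i(t)+\ep)} .
\]
Then $Y^x=Y+O(\ep)$. If $\rho_i^\ep(t)>0$, then $z_i$ vanishes within time $\ep$ of $t$, so $z_i(t)=O(\ep)$. In all cases, therefore, $-s^{-1}\log x_i(s)=z_i(t)+O(\ep)$. The right side of \eqref{logz} also equals $z(t)+O(\ep)$. Hence $x$ is a bounded $C\ep$-perturbed solution starting at $z^0$.

\emph{(iii) implies (i).} Take any parameters with $\gamma\to\infty$, $d\to0$ and $J\log N\to0$. We prescribe the spikes and then find perturbations that produce them.

Schedule a spike in $P_i$ whenever $Y_i$ first reaches a new multiple of $1/(m\Lambda)$. At these times $z_i=0$. Move the times very slightly so that they are distinct and, if $d>0$, differ from all arrival times. Assign the spikes to the neurons of $P_i$ in cyclic order. Two spikes of one neuron are then at least $\gamma/(2L\Lambda)$ apart. Thus $m\by_k\le2L/\gamma$ just before each spike of $k$, and $m\by_k\le2$ always. The schedule is burst-free, and its counts converge to $Y$.

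The schedule does not depend on the graph. For fixed $t$, the sum $(G^\pm\by(t))_k$ has independent terms of size $O(J)$ and variance $O(J)$. By Bernstein's inequality, any fixed deviation from its mean has probability at most $2e^{-c/J}$. Since $J\log N\to0$, we may take a union bound over all neurons and a finite grid of times. The functions $e^t(G^\pm\by(t))_k$ are nondecreasing and their means have continuous limits. So the deviations tend to zero in probability, uniformly in $k$ and $t\le T$. Choose mixing graphs on which they tend to zero.

Set $u_k(0)=z_i^0+\alpha$. Let $F_k$ be the right side of \eqref{u} for the scheduled spikes, with $g_k=m\by_k$ and $\xi_k=0$. Then
\[
F_k(t)=z_i(t)+\alpha e^{-t}+m\by_k(t)+o(1)
\]
uniformly. Let $\alpha\to0$ so slowly that $F_k\ge\alpha e^{-T}/2$. At the scheduled spike times $t$ of $k$ we have $F_k(t-)=o(1)$. Let $\xi_k$ be zero except for a narrow negative tent of depth $F_k(t-)$ centered at each such time. If the tents are narrow enough, $F_k+\xi_k$ reaches zero exactly at the scheduled times. The network then emits the prescribed spikes, with $\delta=o(1)$.
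\end{proof}

\subsection*{Stability analysis}
In this subsection the network is inhibitory and the graph is mixing. If $\mathcal A$ attracts $U$, then Theorem~\ref{thm:net} and Lemma~\ref{lem:attr} give \eqref{window} for all trajectories that start in a compact subset of $U$, once $\ep$ is small. The estimate holds on \emph{every} window after time $T_0$. We then say that the network is \emph{attracted} from $U$ to the corresponding rates.

A nonempty set $\Omega\subset\{1,\dots,n\}$ satisfies \emph{Jansen's condition} if there are $q_i>0$ such that $\sum_{i\in\Omega}q_if_i(x)>0$ at every equilibrium $x$ whose support is a proper subset of $\Omega$. This is the classical sufficient condition for permanence of the species in $\Omega$ \cite{Jan,HS}. It does not require any equilibrium to be stable.

\begin{theorem}[Steady states]\label{thm:steady}
Let $\Omega$ satisfy Jansen's condition. Then there is exactly one equilibrium $x^*$ with support $\Omega$. If $f_j(x^*)<0$ for all $j\notin\Omega$, the inhibitory network is attracted to the constant rate $x^*$ from a neighborhood of $-f(x^*)$. If $\Omega=\{1,\dots,n\}$, it is attracted to $x^*$ from every initial state, with $T_0$ replaced by $T_0+t_*$.
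\end{theorem}

\begin{proof}
Consider \eqref{R} restricted to $\Omega$, and put $\phi=\sum_{i\in\Omega}q_iz_i$. At almost every time with $\phi>0$, the rate $\rho$ is an equilibrium supported on a proper subset of $\Omega$. These equilibria form a compact set, so $\dot\phi\le-c$ at such times. Hence $\phi=0$ from time $\phi(0)/c$ on.

After that time, $\rho$ lies in the set of $x\ge0$ supported in $\Omega$ with $f_i(x)=0$ for all $i\in\Omega$. This set is therefore nonempty. By Jansen's condition, none of its points has a zero coordinate in $\Omega$. It is a single point $x^*$, because the line through two points would reach the boundary of the orthant.

In the full system, start within $\beta$ of $z^*=-f(x^*)$. The argument above applies as long as $z_j>0$ for all $j\notin\Omega$. So $\phi$ vanishes after time $O(\beta)$, during which $z$ moves by $O(\beta)$. From then on $\dot z=z^*-z$. Thus $z^*$ attracts a neighborhood. If $\Omega=\{1,\dots,n\}$, it attracts all of $\R_+^n$. We can then apply Lemma~\ref{lem:attr} from time $t_*$, since $|z(t_*)|\le C$.
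\end{proof}

Let $x^{(j)}$ be the equilibrium with support $\{j\}$. Consider a cycle $1\to2\to\dots\to\nu\to1$, where $3\le\nu\le n$ and indices along the cycle are taken modulo $\nu$. Assume
\begin{equation}\label{cycle}
f_{j+1}(x^{(j)})>0>f_j(x^{(j+1)}),
\end{equation}
so that \eqref{glv} has a heteroclinic cycle. Its transition maps are
\[
M_j:\Sigma_j\to\Sigma_{j+1},\qquad M_jZ=Z-\frac{Z_{j+1}}{f_{j+1}(x^{(j)})}\,f(x^{(j)}),
\]
where $\Sigma_j=\{Z\in\R^n:Z_{j-1}=Z_j=0\}$. The next hypotheses are transition-matrix conditions of the kind used to show that such cycles attract \cite{KM}.

\begin{theorem}[Rhythms]\label{thm:cycle}
Suppose that $M=M_\nu\cdots M_1$ has a simple eigenvalue $\lambda>1$ that exceeds all others in modulus. Suppose that it has a corresponding eigenvector $Z^1$ such that, for $1\le j\le\nu$, all coordinates of $Z^j=M_{j-1}\cdots M_1Z^1$ other than $j-1$ and $j$ are positive. Then \eqref{R} has a periodic solution whose rate takes the values $x^{(1)},\dots,x^{(\nu)}$ in turn. Its period in physical units is
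\[
\tau\log\lambda .
\]
The inhibitory network is attracted to this rhythm from a neighborhood of its orbit.
\end{theorem}

\begin{proof}
With $s=e^t$ and $Z=sz$, system \eqref{R} reads $dZ/ds=-f(\rho)$. Consider a time interval on which only $Z_j$ and $Z_{j+1}$ can vanish. The linear function $f_{j+1}/r_{j+1}-f_j/r_j$ is positive at $x^{(j)}$ and $x^{(j+1)}$, so no equilibrium has support $\{j,j+1\}$. By Lemma~\ref{lem:R}(a), $\rho\in\{0,x^{(j)},x^{(j+1)}\}$.

The function $f_{j+1}$ is positive at the first two points and zero at the third. Hence $Z_{j+1}$ decreases at a rate bounded below until it vanishes. It then stays zero, and $\rho=x^{(j+1)}$. Before that, the same reasoning applies to $Z_j$: we have $\rho=0$ until $Z_j$ vanishes, and $\rho=x^{(j)}$ afterwards. So the solution is unique and depends continuously on its initial point.

By the positivity assumption, this description applies near every point of the polygonal path $Z^1,\dots,Z^\nu,\lambda Z^1$ and of its positive multiples. The passage from $\Sigma_j$ to $\Sigma_{j+1}$ is given by $M_j$ and increases $s$ by $Z_{j+1}/f_{j+1}(x^{(j)})$. One turn is therefore a linear map
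\[
(Z,s)\mapsto(MZ,\ s+\sigma(Z)),\qquad\sigma(Z^1)>0 .
\]
Its eigenvalues are those of $M$ together with $1$, so $\lambda$ is still simple and dominant. The induced return map $z\mapsto Mz/(1+\sigma(z))$ thus has the exponentially stable fixed point $(\lambda-1)Z^1/\sigma(Z^1)$. There one turn multiplies $s$ by $\lambda$, and so lasts $\log\lambda$. Solutions that start near this orbit reach $\Sigma_1$ near the fixed point in bounded time. Hence the orbit attracts a neighborhood.
\end{proof}

\subsection*{EEI scenario}
The growth rates in \cite{LAR} are
\begin{gather*}
f_1=2+4x_1+2x_2-36bx_3,\qquad f_2=2+2x_1+4x_2-36ax_3,\\
f_3=1+3bx_1+3ax_2-18x_3 ,
\end{gather*}
and the range of interest is $a,b>6/7$. By symmetry we take $a\le b$. As in \cite{LAR}, $p_{011}$ denotes the equilibrium with support $\{2,3\}$, and so on. Put
\[
\Delta_1=1-a+(b-a)(3a-2),\qquad\Delta_2=1-b-(b-a)(3b-2).
\]

\begin{corollary}\label{cor:eei}
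Consider a locally uniform limit on $[0,\infty)$ of burst-free EEI trajectories as in Theorem~\ref{thm:eq}(i). Its rate is constant after a finite time. The constant is $p_{001}$ if $a>1$, and $p_{011}$ if $a<1$ and $\Delta_2<0$. If $\Delta_2>0$, it is one of $p_{011}$, $p_{101}$ and $p_{111}$.
\end{corollary}

\begin{proof}
Every nonzero equilibrium has $x_3>0$ and hence $f_3=0$, while $f_3(0)>0$. So $z_3$ reaches zero in finite time and stays there, and afterwards $\rho\ne0$. Solving the linear equations gives
\begin{align*}
p_{001}:&\quad f_1=2(1-b),\quad f_2=2(1-a),\\
p_{011}:&\quad x_2=(1-a)/(3a^2-2),\quad f_1=-2\Delta_1/(3a^2-2),\\
p_{101}:&\quad x_1=(1-b)/(3b^2-2),\quad f_2=-2\Delta_2/(3b^2-2),\\
p_{111}:&\quad x_i=\Delta_i/\bigl(6(a^2-ab+b^2)-3\bigr)\quad(i=1,2).
\end{align*}
All denominators are positive. If $a>1$, only $p_{001}$ is nonnegative. If $a<1$ and $\Delta_2<0$, then $f_2>0$ at every equilibrium except $p_{011}$, where $f_2=0$. So $z_2$ reaches zero, and $\rho=p_{011}$ from then on.

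If $\Delta_2>0$, then $b<1$ and $\Delta_1>0$. While $z_1$ and $z_2$ are both positive, $\rho=p_{001}$ and both decrease at a rate bounded below. So $\min(z_1,z_2)$ reaches zero and stays there. If $z_1>0$ at some later time, then $\rho=p_{011}$, and $f_1(p_{011})<0$ keeps $z_1$ positive forever. The case $z_2>0$ is symmetric. Otherwise $z=0$ and $\rho=p_{111}$.
\end{proof}

The boundaries between these cases are transcritical curves of \cite{LAR}. Bursts cannot be excluded for all initial states. If $z_1^0/r_1<z_3^0/r_3$, an excitatory subnetwork reaches threshold while $\rho=0$ is the only available equilibrium. Then \eqref{R} has no global solution, and by Theorem~\ref{thm:eq} no sequence of such trajectories is uniformly burst-free.

\subsection*{III scenario}
For $n=\nu=3$ the spaces $\Sigma_j$ are lines, and
\[
\lambda=\prod_{j=1}^3\frac{|f_j(x^{(j+1)})|}{f_{j+1}(x^{(j)})} .
\]
Call $(W,r)$ \emph{generic} if $f_i(x)\ne0$ at every equilibrium with $x_i=0$, and $\lambda\ne1$ for any cycle satisfying \eqref{cycle}. The algebra behind the next theorem is familiar from three-species permanence \cite{HS} and has a counterpart for reflected Brownian motion \cite{BDH}.

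\begin{theorem}\label{thm:three}
Consider an inhibitory network of three subnetworks on a mixing graph, with $(W,r)$ generic.
\begin{enumerate}
\item[(a)] Every linearly stable boundary equilibrium of \eqref{glv} locally attracts the network.
\item[(b)] If \eqref{cycle} holds for some ordering and $\lambda>1$, the network is attracted to a rhythm of period $\tau\log\lambda$ from all $z^0$ that are not multiples of $r$.
\item[(c)] If there is neither such an equilibrium nor such a cycle, there is a unique positive equilibrium. The network is attracted to it from every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The support is a single species or two species that can invade each other. Both satisfy Jansen's condition, so Theorem~\ref{thm:steady} applies.

(b) At first $\rho=0$, and $Z$ moves in the direction $-r$ to a nonzero boundary point. Any two indices are consecutive in the cycle, so the description in the proof of Theorem~\ref{thm:cycle} applies on the whole boundary except the origin. While $\rho=x^{(j)}$, the coordinate $Z_{j-1}$ increases, and the origin is avoided. The solution therefore reaches $\Sigma_1\setminus\{0\}$. For $z^0$ in a compact set off the ray through $r$, it does so in bounded time and within a compact subset. The return map is $z\mapsto\lambda z/(1+\sigma z)$ on $(0,\infty)$, with $\sigma>0$, and its iterates converge uniformly on compact sets.

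(c) We verify Jansen's condition. It is unchanged by positive rescaling of the $f_i$ and the $x_j$, so assume $r_i=W_{ii}=1$. Put $B_{ij}=f_i(x^{(j)})=1-W_{ij}$. No $x^{(j)}$ is stable, so each column of $B$ has a positive entry.

At an equilibrium with two species, say $1$ and $2$, we claim that $f_3>0$. If $B_{12},B_{21}>0$, the equilibrium would otherwise be stable. If $B_{12},B_{21}<0$, then $x_1+x_2<1$ and $W_{31},W_{32}<1$, which again gives $f_3>0$. So it remains to find $q>0$ with $q^TB>0$.

If there is none, the theorem of the alternative gives a nonzero $\omega\ge0$ with $B\omega\le0$. Its support is not a single index, since each column has a positive entry. If the support were $\{1,2\}$, then $B_{12},B_{21}<0$. This forces $B_{31},B_{32}>0$ and $(B\omega)_3>0$, which is impossible. So $\omega>0$, and each row of $B$ has at most one positive entry. The positive entries then form a $3$-cycle, and \eqref{cycle} holds after relabeling. Multiplying the three inequalities $B_{j+1,j}\omega_j\le|B_{j+1,j+2}|\omega_{j+2}$ gives $\lambda\ge1$. This contradicts the hypotheses.
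\end{proof}

\begin{corollary}[May--Leonard diagram]\label{cor:ml}
Consider an inhibitory network on a mixing graph with $a,b>0$ and
\[
W=\begin{pmatrix}1&a&b\\b&1&a\\a&b&1\end{pmatrix},\qquad r=(1,1,1).
\]
\begin{enumerate}
\item[(a)] If $a+b<2$, it is attracted from every initial state to equal rates $1/(1+a+b)$.
\item[(b)] If $a,b>1$, it is attracted to $x^{(j)}$ whenever $z_j^0$ is strictly the smallest coordinate of $z^0$.
\item[(c)] If $a+b>2$ and $\min(a,b)<1$, and the coordinates of $z^0$ are not all equal, it is attracted to a rhythm of period
\begin{equation}\label{period}
3\tau\,\log\frac{\max(a,b)-1}{1-\min(a,b)} .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $q=(1,1,1)$. The sum $\sum_if_i$ equals $3$ at the origin and $2-a-b$ at each $x^{(j)}$. At a two-species equilibrium it equals
\[
\frac{(1-a)^2+(1-b)^2+(a-b)^2}{2(1-ab)}>0 .
\]
In (b), $z_j$ reaches zero first. From then on $\rho=x^{(j)}$, and the other two coordinates relax to $a-1$ and $b-1$. Part (c) is Theorem~\ref{thm:three}(b).
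\end{proof}

For general couplings, the GLV equations do not predict the stability of coexistence. Take
\[
r=(1,1,\beta),\qquad W=\operatorname{diag}(r)\begin{pmatrix}1&3&1/2\\1/2&1&6/5\\6/5&1/2&1\end{pmatrix}.
\]
Here \eqref{cycle} holds with $\lambda=16/25$. By Theorem~\ref{thm:three}(c), the network is attracted from every initial state to the positive equilibrium $x^*$, which does not depend on $\beta>0$. As $\beta\to0$, the third row of the GLV Jacobian $-\operatorname{diag}(x^*)W$ vanishes, while its upper left $2\times2$ block has negative determinant. So $x^*$ is unstable for \eqref{glv} when $\beta$ is small.

The same can happen with equal drives. In the five-species hypercycle $f_i=1-|x|+x_{i-1}/2$, every nonzero boundary equilibrium has $|x|=1$ and $\sum_if_i=1/2$. Theorem~\ref{thm:steady} applies, although the GLV Jacobian at $x^*$ has the unstable eigenvalues $e^{\pm2\pi\mathrm i/5}/9$.

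\subsection*{Network size}
For fixed $p$ and $d=\delta=0$, the limit $\ep\to0$ amounts to $JN\to\infty$ and $J\log N\to0$. The scale $J\sim1/\log N$ is a real boundary. In particular, enlarging a network at fixed synaptic strength eventually destroys the predicted rates.

\begin{proposition}\label{prop:size}
Consider inhibitory networks with $\delta=0$, $\Lambda=1$, fixed $p<1$, $J\le1$ and $J\log N\to\infty$. For every $L$, with probability tending to one, all trajectories satisfy $\liminf_{t\to\infty}|Y(t)|/t\ge L$.
\end{proposition}

\begin{proof}
Choose $c$ with $(1-p)^{c\log N}=N^{-1/2}$. Outside an event of probability at most $(\kappa nN+1)^{c\log N}e^{-\sqrt N/2}$, every set of at most $c\log N$ neurons leaves some other neuron with no connection from the set.

Suppose that the lower limit is less than $L$. For any $T$, averaging over time gives arbitrarily large $t$ with
\[
|y(t)|+T^{-1}|Y(t+T)-Y(t)|\le3L .
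\]
Under inhibition each neuron fires at most $C$ times per unit time. So at such a $t$, \eqref{u} gives $u_k(t)\le C(1+L)$ for all $k$. Fix $T$ so that $(e^T-1)\min_ir_i$ exceeds this bound. Then every neuron must fire or receive a pulse during $(t,t+T]$. But at most $3LT/(Jp)<c\log N$ neurons fire in that interval, which is a contradiction.
\end{proof}

\section*{Discussion}
For inhibitory networks in the regime \eqref{eps}, these results answer the questions of \cite{LAR}. The GLV description extends to any number of subnetworks in the sense of Theorem~\ref{thm:eq}. Its coefficients are the excess drives and the mean couplings, its unit of population rate is $\Lambda/(Jp\tau)$, and its clock is exponential in network time. In the limit, the rate vector is a GLV equilibrium at almost every instant. This explains why the two bifurcation diagrams share the curves at which a subnetwork invades or is silenced. They need not share local bifurcations of the coexistence state.

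The saturation of the period needs no fluctuations. Formula \eqref{period} contains neither the network size nor $J$ nor the drive. The passage times of the GLV solution grow geometrically, and the logarithmic clock turns them into equal intervals. The clock comes from the term $-z$ in \eqref{R}, which is the leak. It corresponds to the logarithmic term omitted in the derivation in \cite{LAR}, and that term is of leading order whenever a subnetwork is silent.

The results have several limits. With excitation or delay, the absence of bursts is a hypothesis, and we have not proved it for unperturbed EEI trajectories. Where \eqref{R} has several solutions, we do not claim that the unperturbed network and the GLV equations choose the same one. Our statements concern spike counts on windows of fixed length. They allow oscillations much faster than $\tau$, and a slow drift in the phase of a rhythm. The III simulations in \cite{LAR} use fixed degrees, a positive delay and $\gamma\approx0.5$, so \eqref{period} is not a quantitative prediction for their parameters. The main remaining problem is to find conditions under which fast inhibition keeps an excitatory--inhibitory network free of bursts.

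\end{document}
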